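# Stochastic Nonconvex Bilevel Optimization: How Much Regularization Does the Multiplier Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic versions of dynamic barrier gradient descent (DBGD) for nonconvex simple bilevel problems add a constant $\rho>0$ to the denominator of the multiplier to remove its singularity. We ask how large $\rho$ must be, and whether it is needed at all. The singularity turns out to be harmless: the obstacle is skewness of the lower-level noise. Suppose that the lower-level mini-batch gradient has variance at most $\nu^2$ and that its mean has halfspace depth at least $\delta$. Then the method with constant parameters can be tuned to guarantee $(\varepsilon,\varepsilon)$-stationarity if and only if, up to constant factors,
$$\rho+\nu^2\lesssim \varepsilon^2\max\Big\{\delta,\ \frac{\sqrt\rho}{\sqrt\rho+2\nu}\Big\}.$$
Thus $\rho=0$ works for symmetric noise and for noise of bounded kurtosis. Under bounded variance alone, the admissible range is $\nu^6\varepsilon^{-4}\lesssim\rho\lesssim\varepsilon^2$. The two regularizations in the literature obey the same law, and neither needs a rare-visit assumption. The best known oracle counts under standard assumptions, $\mathcal O(\varepsilon^{-4})$ upper-level and $\mathcal O(\varepsilon^{-7})$ lower-level gradients, improve to $\mathcal O(\varepsilon^{-3})$ and $\mathcal O(\varepsilon^{-4})$.

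## 1 Introduction

We study the simple bilevel program
$$\min_{x\in\mathcal H}\{f(x)\colon\ x\in\operatorname{argmin} g\},\tag{P}$$
in which $f=\mathbb E[f_\xi]$ and $g=\mathbb E[g_\zeta]$ are smooth, possibly nonconvex, and observed through stochastic gradients. The goal is an $(\varepsilon_f,\varepsilon_g)$-stationary point in the sense of Cao et al. [4], recalled in Section 2.

With exact gradients, such points are found by the DBGD method of Gong et al. [7], as shown in [4]. Its multiplier has $\|\nabla g\|^2$ in the denominator, and the existing stochastic guarantees for both levels rely on regularizing this quantity. Ahmadi et al. [1] and Cortild et al. [5] use, respectively, the cases $\omega=1$ and $\omega=0$ of
$$\lambda(a,b)=\frac{[\beta(\|b\|^2+\omega\rho)-\langle a,b\rangle]_+}{\|b\|^2+\rho},\tag{1}$$
where $a$ and $b$ estimate $\nabla f$ and $\nabla g$. The fast rates of [1] require a rare-visit assumption on the trajectory. The rates of [5] do not, and the improvement is attributed there to the choice $\omega=0$. Both works regard $\rho>0$ as necessary.

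We determine what $\rho$ and $\omega$ do to the worst-case accuracy. In the parameter range used in these works, $\omega$ affects only constants. The role of $\rho$ is to substitute for *halfspace depth* [11], the smallest probability that the mini-batch gradient falls on a given side of a hyperplane through its mean. Table 1 lists the resulting complexities.

**Table 1.** Orders of the number of iterations and stochastic gradients for $(\varepsilon,\varepsilon)$-stationarity.

| Method | Iterations | Upper | Lower | Extra assumption |
|---|---|---|---|---|
| SDBPG [1] | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ | Rare visits (best case), bounded $\nabla g$ |
| PR-SDBPG [1] | $\varepsilon^{-4}$ | $\varepsilon^{-8}$ | $\varepsilon^{-10}$ | Bounded $\nabla g$ |
| VR-PR-SDBPG [1] | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ | $\varepsilon^{-8}$ | Bounded $\nabla g$, mean-square smoothness |
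| SDBGD [5] | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-7}$ | None |
| **This work**, $\rho=\nu^2$, any $\omega$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | None |
| **This work**, $\rho=0$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | Depth bounded below |

Related effects are known for other methods. Hsieh et al. [8] observed that a projection computed from a sampled gradient is biased, and that strong isotropic noise deactivates it. Sign-based methods benefit from symmetric noise [3] and can fail under skewed noise [9]. We are not aware of an earlier use of halfspace depth in this setting, or of lower bounds for stochastic DBGD.

**Contributions.** We prove a residual bound valid for all $\rho\ge0$ and $\omega\in[0,1]$ (Theorem 3.1). We show that its long-run dependence on $\beta$, $\rho$, the lower-level batch size and the depth is sharp up to universal constants (Theorem 3.2). Together these give a necessary and sufficient condition on $\rho$ and the batch size (Corollary 3.3), as well as improved oracle counts and anytime rates. Finally, we show that without depth the unregularized method can fail under every schedule (Proposition 4.1).

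## 2 Problem Setup, Stationarity and Depth

Throughout, $\mathcal H$ is a separable real Hilbert space, oracles are jointly measurable, and $t_\pm=\max\{\pm t,0\}$. We work under the hypotheses of [5].

**Assumption 2.1.** We have $\inf f>-\infty$ and $\operatorname{argmin}g\ne\emptyset$. For constants $L_f,L_g,G_f,\sigma_g>0$ and $\sigma_f\ge0$:

1. $\nabla f$ is $L_f$-Lipschitz, $\nabla g$ is $L_g$-Lipschitz, and $\|\nabla f\|\le G_f$;
2. $\nabla f_\xi(x)$ and $\nabla g_\zeta(x)$ are unbiased, with variances at most $\sigma_f^2$ and $\sigma_g^2$, for every $x$.

Write $\Delta_f=f(x_0)-\inf f$ and $\Delta_g=g(x_0)-\min g$.

**Definition 2.2 (Stationarity [4]).** Let
$$r(x)=\min_{\lambda\ge0}\|\nabla f(x)+\lambda\nabla g(x)\|.$$
A point $x$ is *$(\varepsilon_f,\varepsilon_g)$-stationary* if $r(x)^2\le\varepsilon_f$ and $\|\nabla g(x)\|^2\le\varepsilon_g$. For a random point, these inequalities are required in expectation, as in [1, 5].

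Let $\hat a(x)$ and $\hat b(x)$ be averages of $B_f$ and $B_g$ independent stochastic gradients of $f$ and $g$. Their variances are at most $\nu_f^2=\sigma_f^2/B_f$ and $\nu_g^2=\sigma_g^2/B_g$.

**Definition 2.3 (Depth).** The lower-level oracle has *depth* $\delta\in[0,1/2]$ at batch size $B_g$ if
$$\mathbb P\big(\langle v,\hat b(x)-\nabla g(x)\rangle\ge0\big)\ge\delta\qquad\text{for all }x,v\in\mathcal H.$$

Every oracle has depth $0$, so this case imposes no assumption. Symmetric noise, including Gaussian noise, has depth $1/2$. If all nondegenerate one-dimensional projections of the noise have kurtosis at most $Q$, the oracle has depth $1/16$ whenever $B_g\ge Q$ (Lemma A.4).

## 3 Dynamic Barrier Descent With and Without Regularization

Fix $\eta,\beta>0$, $\rho\ge0$ and $\omega\in[0,1]$. In (1), we set $\lambda(a,0)=0$ when $\rho=0$.

> **Algorithm 1.** For $k=0,\dots,K-1$:
> 1. Draw fresh, independent mini-batch gradients $\hat a_k=\hat a(x_k)$ and $\hat b_k=\hat b(x_k)$.
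> 2. Set $\hat\lambda_k=\lambda(\hat a_k,\hat b_k)$ and $\hat d_k=\hat a_k+\hat\lambda_k\hat b_k$.
> 3. Set $x_{k+1}=x_k-\eta\hat d_k$.
>
> Return $x_N$, where $N$ is independent and uniform on $\{0,\dots,K-1\}$.

For $\omega=0$, this is the SDBGD iteration of [5]. For $\omega=1$, it is Algorithm 1 of [1], without the bad-region detector added in their Theorem 3.3. Its behavior is governed by the *effective depth*
$$\kappa=\max\Big\{\delta,\ \frac{\sqrt\rho}{\sqrt\rho+2\nu_g}\Big\}.$$
The results of this section are proved in Appendix A.

**Theorem 3.1 (Residual Bound).** Let Assumption 2.1 hold with depth $\delta$. For every $\Lambda\ge4\beta$ such that $\eta(L_f+\Lambda L_g)\le1/2$,
$$\kappa\,\mathbb E[r(x_N)^2]+\Lambda\beta\,\mathbb E\|\nabla g(x_N)\|^2\le\frac{2(\Delta_f+\Lambda\Delta_g)}{\eta K}+2\Lambda^2(\rho+\nu_g^2)+\frac{2\beta G_f^2}{\Lambda}+3\nu_f^2.$$

The analyses in [1, 5] compare $\hat d_k$ with its exact-gradient counterpart through a Lipschitz constant of order $\rho^{-1/2}$. We avoid this comparison. The descent of $f+\Lambda g$ controls $\|\hat d_k\|^2+\rho\hat\lambda_k^2$ directly, and a separation argument bounds the conditional mean of this quantity below by $\kappa\,r(x_k)^2$.

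To read off the long-run accuracy, define
$$m=\Big(\frac{G_f(\rho+\nu_g^2)}{\beta}\Big)^{1/3},\qquad \theta=\frac{\beta m}{G_f}=\frac{\rho+\nu_g^2}{m^2}.\tag{2}$$
Suppose that $\theta\le1/4$, $\sigma_f=0$ and $\eta(L_f+G_fL_g/m)\le1/2$. Taking $\Lambda=G_f/m$ and using $r\le G_f$ gives
$$\limsup_{K\to\infty}\mathbb E[r(x_N)^2]\le4G_f^2\min\{1,\theta/\kappa\},\qquad \limsup_{K\to\infty}\mathbb E\|\nabla g(x_N)\|^2\le4m^2,$$
where $\theta/0=\infty$. Both bounds are sharp, already on the real line.

**Theorem 3.2 (Matching Lower Bounds).** There are universal constants $c,C>0$ with the following property. Fix the parameters of Algorithm 1, together with $G_f,\sigma_g>0$ and $\delta\in[0,1/2]$, and suppose that $\theta\le2^{-11}$. For every $\ell\ge C\eta G_f$, there are two problems on $\mathbb R$, each with a starting point, that have depth $\delta$ and satisfy Assumption 2.1 with
$$\sigma_f=0,\quad L_f=CG_f/\ell,\quad L_g=Cm/\ell,\quad\Delta_f\le CG_f\ell,\quad\Delta_g\le Cm\ell.$$
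For every $K\ge1$, they satisfy, respectively,
$$\mathbb E[r(x_N)^2]\ge c\,G_f^2\min\{1,\theta/\kappa\}\qquad\text{and}\qquad\mathbb E\|\nabla g(x_N)\|^2\ge c\,m^2.$$
When $\delta=1/2$, the problems may instead be posed on $\mathbb R^2$ with additive Gaussian noise.

Since $\theta^3=\beta^2(\rho+\nu_g^2)/G_f^2$, the restriction on $\theta$ holds whenever $\beta\le1$, as in [5], and $\rho+\nu_g^2$ is small.

Now fix the constants of Assumption 2.1 and positive upper bounds $\Delta_f,\Delta_g$ on the initial gaps. Let $\mathcal P_\delta$ be the class of all such problems with depth $\delta$ at batch size $B_g$.

**Corollary 3.3 (Admissible Regularization).** Fix $\omega$, $\rho$, $B_g$ and $\varepsilon_f,\varepsilon_g>0$.

1. **(Sufficiency)** Suppose that $\varepsilon_f\le G_f\sqrt{\varepsilon_g}\le G_f^2$ and
$$\rho+\nu_g^2\le\frac{\kappa\,\varepsilon_f\varepsilon_g}{72G_f^2}.$$
With $\Lambda=3G_f/\sqrt{\varepsilon_g}$, choose
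$$\eta=\frac1{2(L_f+\Lambda L_g)},\quad\beta=\frac{\kappa\varepsilon_f}{\Lambda\varepsilon_g},\quad B_f\ge\frac{12\sigma_f^2}{\kappa\varepsilon_f},\quad K\ge\frac{8(\Delta_f+\Lambda\Delta_g)}{\eta\kappa\varepsilon_f}.$$
Then $\eta\le1/L_f$, $\beta\le1$, and $x_N$ is $(\varepsilon_f,\varepsilon_g)$-stationary on every problem in $\mathcal P_\delta$.

2. **(Necessity)** There are $c_1,C_1>0$, depending only on $G_f,L_f,L_g,\Delta_f,\Delta_g$, such that the following holds when $\max\{\varepsilon_f,\varepsilon_g,\rho+\nu_g^2\}\le c_1$. If some choice of $\eta\le1/L_f$, $\beta\le1$, $B_f$ and $K$ makes $x_N$ $(\varepsilon_f,\varepsilon_g)$-stationary on every problem in $\mathcal P_\delta$, then
$$\rho+\nu_g^2\le C_1\kappa\,\varepsilon_f\varepsilon_g.$$

Take $\varepsilon_f=\varepsilon_g=\varepsilon$. Under bounded variance alone, $(\rho+\nu_g^2)/\kappa$ has order $\rho+\nu_g^3/\sqrt\rho$. The admissible window is therefore
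$$\nu_g^6\,\varepsilon^{-4}\lesssim\rho\lesssim\varepsilon^2.$$
Without regularization, the condition becomes $B_g\gtrsim\sigma_g^2/(\delta\varepsilon^2)$. In either case, additional iterations cannot compensate for a batch size of smaller order than $\varepsilon^{-2}$.

**Corollary 3.4 (Oracle Complexity).** Let Assumption 2.1 hold. Suppose that either $\rho=\nu_g^2$, or $\rho=0$ and the oracle has a fixed depth $\delta>0$ at all large batch sizes. Then Algorithm 1 reaches an $(\varepsilon,\varepsilon)$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations, with $\mathcal O(\varepsilon^{-3})$ upper-level and $\mathcal O(\varepsilon^{-4})$ lower-level stochastic gradients.

The standard SGD analysis [6], applied with separate batch sizes to the penalty $f+\Lambda g$ with $\Lambda\propto\varepsilon^{-1/2}$, gives the same orders. Thus the bias of the sampled multiplier costs nothing in order against this unbiased baseline.

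**Corollary 3.5 (Anytime Rates).** Let Assumption 2.1 hold and let $\mu\in(0,1/2)$. At iteration $k$, with $t=k+1$, use
$$\eta_k=\frac{t^{-\mu}}{2(L_f+L_g)},\quad\beta_k=\frac{t^{3\mu-1}}4,\quad\rho_k=\frac1t,\quad B_{f,k}=\lceil t^{1-2\mu}\rceil,\quad B_{g,k}=t.$$
Then, for all $K\ge2$,
$$\mathbb E[r(x_N)^2]=\mathcal O(K^{2\mu-1}\log K),\qquad\mathbb E\|\nabla g(x_N)\|^2=\mathcal O(K^{-2\mu}\log K).$$
The same holds with $\rho_k\equiv0$ if the oracle has a fixed positive depth at every batch size.

For $\mu<1/4$, this also improves the upper-level rate $\mathcal O(K^{-2\mu})$ of [5, Corollary 3.1].

## 4 Analytical Illustration

Without depth, even arbitrarily fast batch growth does not rescue the unregularized method. The example below uses the classical device of balancing a mean by an event too rare to be observed [2].

**Proposition 4.1.** Let $f(x)=\sqrt{1+x^2}$ with exact gradients, $g\equiv0$ and $x_0=1$. Fix $\sigma_g>0$, $p\in(0,1)$ and arbitrary deterministic sequences $\eta_k,\beta_k>0$ and $B_{g,k}\ge1$. There is an unbiased lower-level oracle of variance at most $\sigma_g^2$ such that, with probability at least $1-p$, the iterates with $\rho_k\equiv0$ satisfy $r(x_k)^2\ge1/2$ for every $k$.

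*Proof.* Set
$$p_k=\frac{p\,2^{-k-1}}{B_{g,k}},\qquad t_k=\sigma_g\sqrt{p_k},\qquad y_0=1,\qquad y_{k+1}=y_k+\eta_k\beta_kt_k.$$
Choose continuous functions $\chi_k\colon\mathbb R\to[0,1]$ with disjoint supports and $\chi_k(y_k)=1$. For $\zeta$ uniform on $(0,1]$, define $g_\zeta(0)=0$ and
$$g_\zeta'(x)=\sum_k\chi_k(x)\,t_k\big(p_k^{-1}\mathbf 1\{\zeta\le p_k\}-1\big).$$
For each $\zeta$ the coefficients tend to zero, so $g_\zeta'$ is continuous. It has mean zero and variance at most $\sigma_g^2$.

With probability at least $1-\sum_kB_{g,k}p_k=1-p$, all samples at every iteration $k$ exceed $p_k$. On this event, $x_k=y_k$ implies $\hat b_k=-t_k$ and $\hat d_k=-\beta_kt_k$, so $x_{k+1}=y_{k+1}$. Hence $x_k\ge1$ and $r(x_k)^2=f'(x_k)^2\ge1/2$ for all $k$. ∎

On this event, all stochastic gradients within a batch coincide. The failure therefore persists if $\rho_k$ is set to the empirical variance of the batch.

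## 5 Conclusion

We determined, up to universal constants, the worst-case long-run accuracy of stochastic DBGD under lower-level noise. Regularization supplies an effective depth of order $\min\{1,\sqrt\rho/\nu_g\}$ and costs as much as additional noise of variance $\rho$. It is unnecessary when the noise already has depth. Under bounded variance alone, the best choice has the order of the mini-batch variance bound.

Our lower bounds concern Algorithm 1 with constant parameters. We do not claim that the iteration count or the upper-level batch size is optimal.

**Open Question.** The large batches are needed when the multiplier is computed from a single mini-batch. Averaging gradients across iterations, as in [8], lies outside our lower bound.

> *Can an unregularized dynamic barrier method with averaged gradients attain the oracle counts of Corollary 3.4 with bounded batch sizes?*

## A Proofs

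Let $\mathbb E_k$ denote expectation conditional on the samples drawn before iteration $k$. Define
$$\phi_\rho(z)=\begin{cases}1,&z\ge0,\\ \rho/(\rho+z^2),&z<0.\end{cases}$$
Formula (1) gives
$$\lambda(a,b)\|b\|\le\beta\|b\|+\|a\|.\tag{3}$$
Hence $\|\hat d_k\|\le2\|\hat a_k\|+\beta\|\hat b_k\|$. By induction, all iterates are square integrable, even when $\rho=0$.

### A.1 Preliminary Results

The first lemma starts from the complementarity relation of [5, Lemma A.2]. We retain the term $\rho\lambda^2$, which is discarded in the analysis there.

**Lemma A.1 (Multiplier Inequality).** Let $\lambda=\lambda(a,b)$, $d=a+\lambda b$ and $\Lambda\ge4\beta$. Then
$$\langle a+\Lambda b,d\rangle\ge\|d\|^2+\frac\rho2\lambda^2+\frac{\Lambda\beta}2\|b\|^2-\rho\Lambda^2-\frac\beta\Lambda\|a\|^2.$$

*Proof.* By (1), $\langle b,d\rangle\ge\beta(\|b\|^2+\omega\rho)-\rho\lambda$, with equality if $\lambda>0$. Therefore
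$$\begin{aligned}\langle a+\Lambda b,d\rangle&=\|d\|^2+(\Lambda-\lambda)\langle b,d\rangle\\&\ge\|d\|^2+\rho\lambda^2-(\Lambda+\beta)\rho\lambda+\Lambda\beta\|b\|^2-\beta\lambda\|b\|^2.\end{aligned}$$
Young's inequality gives $(\Lambda+\beta)\lambda\le\frac54\Lambda\lambda\le\frac12\lambda^2+\Lambda^2$. By (3), it also gives
$$\beta\lambda\|b\|^2\le\beta^2\|b\|^2+\beta\|a\|\|b\|\le\frac{\Lambda\beta}2\|b\|^2+\frac\beta\Lambda\|a\|^2.$$
Substituting these two bounds proves the claim. ∎

**Lemma A.2 (Regularization Supplies Depth).** If $\mathbb EZ=0$ and $\mathbb EZ^2\le\nu^2$ with $\nu>0$, then
$$\mathbb E\phi_\rho(Z)\ge\max\Big\{\mathbb P(Z\ge0),\ \frac{\sqrt\rho}{\sqrt\rho+2\nu}\Big\}.$$

*Proof.* Put $y=\mathbb E\phi_\rho(Z)$. The bound $y\ge\mathbb P(Z\ge0)$ is immediate, so assume $\rho>0$. By Cauchy–Schwarz,
$$\mathbb EZ_-=\mathbb EZ_+\le\nu\sqrt{\mathbb P(Z>0)}\le\nu\sqrt y.$$
Moreover, $\phi_\rho(z)\ge\rho/(\sqrt\rho+z_-)^2$, which is convex and decreasing in $z_-$. Jensen's inequality yields $y\ge\rho/(\sqrt\rho+\nu\sqrt y)^2$. Thus
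$$\nu y\ge\sqrt\rho\,(1-\sqrt y)\ge\sqrt\rho\,(1-y)/2,$$
which rearranges to the second bound. ∎

**Lemma A.3 (The Sampled Direction Controls the Residual).** Almost surely,
$$\kappa\,r(x_k)^2\le\mathbb E_k\big[\|\hat d_k\|^2+\rho\hat\lambda_k^2\big].$$

*Proof.* Write $a=\nabla f(x_k)$, $b=\nabla g(x_k)$ and $r=r(x_k)$, and assume $r>0$. Let $\lambda^*$ attain the minimum defining $r$, and let $v=(a+\lambda^*b)/r$, a unit vector. The optimality conditions are $\langle v,b\rangle\ge0$ and $\lambda^*\langle v,b\rangle=0$. In particular, $\langle v,a\rangle=r$.

Set $A=\langle v,\hat a_k\rangle$ and $Z=\langle v,\hat b_k-b\rangle$. Then
$$A=\langle v,\hat d_k\rangle-\hat\lambda_k(\langle v,b\rangle+Z)\le\|\hat d_k\|+\hat\lambda_kZ_-.$$
It follows that
$$A_+^2\,\phi_\rho(Z)\le\|\hat d_k\|^2+\rho\hat\lambda_k^2.$$
For $\rho>0$ this is Cauchy–Schwarz. For $\rho=0$ the left side vanishes unless $Z_-=0$.

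The variables $A$ and $Z$ are conditionally independent. Jensen's inequality gives $\mathbb E_k[A_+^2]\ge r^2$, and Lemma A.2 gives $\mathbb E_k\phi_\rho(Z)\ge\kappa$. ∎

**Lemma A.4 (Kurtosis Gives Depth).** Let $Z$ be the average of $B$ independent copies of a centered variable $Y$ with $\mathbb EY^4\le Q(\mathbb EY^2)^2<\infty$. Then $\mathbb P(Z\ge0)\ge1/(12+4Q/B)$.

*Proof.* We use the standard fourth-moment argument, assuming $\mathbb EY^2>0$. Expansion gives $\mathbb EZ^4\le(3+Q/B)(\mathbb EZ^2)^2$. By Hölder's inequality and $\mathbb E|Z|=2\mathbb EZ_+$,
$$(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4\le4\,\mathbb P(Z\ge0)\,\mathbb EZ^2\,\mathbb EZ^4.$$
The two inequalities give the claim. ∎

### A.2 Descent Analysis and Proof of Theorem 3.1

**Lemma A.5 (Combined Descent).** Let $V=f+\Lambda g$, where $\Lambda\ge4\beta$ and $\eta(L_f+\Lambda L_g)\le1/2$. Then
$$\kappa\,r(x_k)^2+\Lambda\beta\|\nabla g(x_k)\|^2\le\frac2\eta\big(V(x_k)-\mathbb E_kV(x_{k+1})\big)+2\Lambda^2(\rho+\nu_g^2)+\frac{2\beta G_f^2}\Lambda+3\nu_f^2.$$

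*Proof.* Put $e=\nabla V(x_k)-\hat a_k-\Lambda\hat b_k$. Smoothness, Young's inequality and Lemma A.1 give
$$\begin{aligned}\frac{V(x_k)-V(x_{k+1})}\eta&\ge\langle\hat a_k+\Lambda\hat b_k,\hat d_k\rangle+\langle e,\hat d_k\rangle-\tfrac14\|\hat d_k\|^2\\&\ge\langle\hat a_k+\Lambda\hat b_k,\hat d_k\rangle-\|e\|^2-\tfrac12\|\hat d_k\|^2\\&\ge\tfrac12\big(\|\hat d_k\|^2+\rho\hat\lambda_k^2+\Lambda\beta\|\hat b_k\|^2\big)-\rho\Lambda^2-\frac\beta\Lambda\|\hat a_k\|^2-\|e\|^2.\end{aligned}$$
Take conditional expectations. The claim follows from Lemma A.3, the bound $\beta/\Lambda\le1/4$, and
$$\mathbb E_k\|\hat b_k\|^2\ge\|\nabla g(x_k)\|^2,\quad\mathbb E_k\|\hat a_k\|^2\le G_f^2+\nu_f^2,\quad\mathbb E_k\|e\|^2\le\nu_f^2+\Lambda^2\nu_g^2.\qquad∎$$

Averaging Lemma A.5 over $k<K$ and using $V(x_0)-\inf V\le\Delta_f+\Lambda\Delta_g$ proves Theorem 3.1. ∎

### A.3 Proof of Theorem 3.2

We construct periodic objectives on which the iterates keep drifting in one direction, as in a ratchet [10]. On a steep part of $g$, the barrier lowers $g$ and raises $f$. On a gentle part, noise and regularization let $f$ fall while $g$ rises again. Each period also contains a plateau of $g$ on which $f'\ne0$. Skewed noise slows the crossing of this plateau.

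We first turn drift bounds into a bound on occupation times.

**Lemma A.6 (Occupation Bound).** Let $J\subseteq I\subseteq\mathbb R$ be $T$-periodic Borel sets, where $J$ contains an interval of length one. Consider a Markov chain $x_{k+1}=x_k-h\hat d_k$ with bounded drift $\bar d(x)=\mathbb E[\hat d_k\mid x_k=x]$. Suppose that $s\ge\theta>0$ and
$$\mathbb E[\hat d_k^2\mid x_k=x]\le|\bar d(x)|+\theta\qquad\text{for all }x,\tag{4}$$
$$\bar d\ge\theta/2\ \text{ off }I,\qquad\bar d\ge-\theta\ \text{ on }I,\qquad\bar d\le s\ \text{ on }J.$$
There are $M\ge1$, depending only on $T$, and a starting point $x_0$ such that, for all $0<h\le1/(6M)$ and $K\ge1$,
$$\frac1K\sum_{k<K}\mathbb P(x_k\in I)\ge\frac{\theta}{4(M+2)s}.$$

*Proof.* Choose a smooth $T$-periodic function $u\ge0$ with mean one and support in $J$. We can arrange $u,|u'|\le M$, with $M\ge1$ depending only on $T$. Any primitive $W$ of $1-u$ is periodic. Let $x_0$ minimize $W$.

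Taylor's theorem and (4) give
$$\mathbb E_kW(x_{k+1})\le W(x_k)-h\Psi(x_k),\qquad\Psi=(1-u)\bar d-\tfrac1{12}(|\bar d|+\theta).$$
Since $W(x_K)\ge W(x_0)$, we obtain $\sum_{k<K}\mathbb E\Psi(x_k)\le0$.

Off $I$ we have $\Psi\ge3\theta/8$, and on $I$ we have $\Psi\ge-7\theta/6-Ms$. Hence $\Psi\ge\theta/4-(M+2)s\mathbf 1_I$ everywhere, which proves the claim. ∎

**Step 1: Normalization.** Write $f(x)=G_f\ell\tilde f(x/\ell)$ and $g_\zeta(x)=m\ell\tilde g_\zeta(x/\ell)$. By (1), the points $x_k/\ell$ are the iterates for $(\tilde f,\tilde g)$ with step-size $h=\eta G_f/\ell$, barrier parameter $\theta$ and regularization $\rho/m^2$. The permitted batch variance becomes $\nu_g^2/m^2$, and $\kappa$ is unchanged. The residuals $r$ and $\|\nabla g\|$ are divided by $G_f$ and $m$, respectively.

By (2), we may therefore assume
$$G_f=m=\ell=1,\qquad\beta=\rho+\nu^2=\theta,\qquad h\le1/C,$$
where $\nu=\nu_g$. We write $B=B_g$, so a single sample may have variance $B\nu^2$.

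**Step 2: Objectives.** Put $\gamma=1/32$ and $\alpha=\gamma/8$, and note that $\theta\le\gamma^2/2$. Consider the segments
$$\Gamma_1=[-\tfrac14,\alpha]\times\{1\},\qquad\Gamma_2=\{\alpha\}\times[-\gamma,1],$$
and the points $P_1=(-\frac14,1)$, $P_2=(\alpha,0)$ and $P_3=(\alpha,-\gamma)$. These points span $\mathbb R^2$ and satisfy $\gamma P_1+P_2+P_3=0$.

Let $x\mapsto(a(x),b(x))$ travel at unit speed along $\Gamma_1\cup\Gamma_2$ from $P_1$ to $P_3$ and back, pausing once at each $P_i$ for a duration $t_i$. Its integral over the loop is $w+\sum_it_iP_i$ for a fixed vector $w$. Choose real $t_i$ making this zero, and add a multiple of $(\gamma,1,1)$ to ensure $t_i\ge3$.

Extend the loop periodically. Its period $T$ is a universal constant. The primitives $f$ of $a$ and $g$ of $b$ are $T$-periodic, $1$-Lipschitz and $1$-smooth, with oscillation at most $T$.

Let $I_1$ and $I_2$ be the periodic unions of the pause intervals at $P_1$ and $P_2$. Then
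$$g'=1\ \text{ on }I_1,\qquad r=\alpha\ \text{ on }I_2.\tag{5}$$
Let $J_2$ consist of the middle thirds of the intervals of $I_2$. Choose a continuous periodic $\chi\colon\mathbb R\to[0,1]$ that equals one on $J_2$ and vanishes off $I_2$.

**Step 3: Oracle.** Upper-level gradients are exact. Define $g_\zeta$ by $g_\zeta(0)=g(0)$ and
$$g_\zeta'(x)=b(x)+b(x)_-\,\zeta_1+\chi(x)\,\zeta_2.$$
At each $x$, at most one noise term is present. We write $\bar\zeta_1,\bar\zeta_2$ for the batch averages.

Let $q=\nu^2/\gamma^2\le1/2$. The variable $\zeta_1$ takes each of the values $\pm B$ with probability $q/(2B)$, and is zero otherwise. It is symmetric, $\gamma^2\mathbb E\zeta_1^2=B\nu^2$, and
$$\mathbb P(\bar\zeta_1=0)\ge1-q\ge\tfrac12,\qquad\mathbb P(\bar\zeta_1=1)\ge\tfrac q2(1-q)\ge\tfrac q4.\tag{6}$$

Put $\bar\kappa=\max\{\kappa,\theta\}$. If $\bar\kappa\ge1/8$, take $\zeta_2=0$. Otherwise, let $p=2\bar\kappa$ and
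$$\zeta_2=\nu\sqrt p\,\Big(\frac Bp\,Y-1\Big),\qquad Y\sim\operatorname{Bernoulli}(p/B).$$
This variable is centered and has variance at most $B\nu^2$. Its batch average is positive with probability $1-(1-p/B)^B\in[p/2,p]$, and equals $-\nu\sqrt p$ otherwise. Both signs thus have probability at least $\bar\kappa\ge\delta$.

The inequalities $\sqrt\rho/(\sqrt\rho+2\nu)\le\bar\kappa<1/8$ imply $\rho/\nu^2\le6\bar\kappa^2$. Hence $\mathbb E\phi_\rho(\bar\zeta_2)\le p+\rho/(p\nu^2)\le5\bar\kappa$. For either choice of $\zeta_2$, the oracle has the required variance and depth, and
$$\mathbb E\phi_\rho(\bar\zeta_2)\le8\bar\kappa.\tag{7}$$

**Step 4: Drift.** For scalars $a,b$, write $D(a,b)=a+\lambda(a,b)b$. Then
$$D(a,1)=\max\Big\{a,\ \frac{\rho a+\theta(1+\omega\rho)}{1+\rho}\Big\}.$$
For $a\in[-1/4,\alpha]$, this gives
$$\frac\theta{1+\rho}-\frac\rho4\le D(a,1)\le a_++\theta.\tag{8}$$
Also, $\lambda(\alpha,b)$ differs by at most $\theta$ from its value at $\beta=0$, and at $\beta=0$ the direction equals $\alpha\phi_\rho(b)$. Thus
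$$|D(\alpha,b)-\alpha\phi_\rho(b)|\le\theta|b|\qquad\text{for all }b\in\mathbb R.\tag{9}$$
Both (8) and (9) hold for arbitrary $\rho\ge0$ and $\omega\in[0,1]$.

Where $(a(x),b(x))\in\Gamma_1$, there is no noise. By (8), $\theta/2\le\hat d\le1$, which implies (4). Moreover, $\bar d\le\theta$ on $I_1$.

Where $(a(x),b(x))\in\Gamma_2$, we have $\mathbb E\hat b^2\le1$, since noise occurs only when $|b(x)|\le\gamma$. By (9), $|\bar d-\alpha\mathbb E\phi_\rho(\hat b)|\le\theta$, and so
$$\mathbb E\hat d^2\le2\alpha^2\mathbb E\phi_\rho(\hat b)+2\theta^2\le2\alpha(\bar d+\theta)+2\theta^2\le|\bar d|+\theta.$$
Hence (4) holds everywhere. The drift along $\Gamma_2$ splits into three cases.

- If $b(x)\ge0$ and there is no noise, then $\bar d\ge\alpha-\theta\ge\theta/2$.
- If $b(x)<0$, then (6) gives
$$\mathbb E\phi_\rho(\hat b)\ge\frac q4+\frac{\rho}{2(\rho+\gamma^2)}\ge\frac\theta{4\gamma^2}.$$
Since $\alpha=4\gamma^2$ and $\mathbb E|\hat b|\le\gamma+\nu\le2\gamma$, inequality (9) yields $\bar d\ge\theta-2\gamma\theta\ge\theta/2$.
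- On $I_2$ we have $\bar d\ge-\theta$. On $J_2$, (7) gives $\bar d\le8\alpha\bar\kappa+\theta\le2\bar\kappa$.

**Step 5: Conclusion.** Take $C=\max\{6M,T\}$. For the first problem, apply Lemma A.6 with $(I,J,s)=(I_2,J_2,2\bar\kappa)$. By (5),
$$\mathbb E[r(x_N)^2]\ge\frac{\alpha^2}{8(M+2)}\cdot\frac\theta{\bar\kappa}=\frac{\alpha^2}{8(M+2)}\min\{1,\theta/\kappa\}.$$
For the second problem, set $\zeta_2=0$, so that $\bar d\ge\theta/2$ everywhere. Lemma A.6 with $(I,J,s)=(I_1,I_1,\theta)$ gives $\mathbb E[g'(x_N)^2]\ge1/(4(M+2))$. Undoing the normalization proves both bounds.

**Step 6: Gaussian noise.** On $\mathbb R^2$, use the upper-level objective $f(x)$ and the samples $g(x)+\zeta y$, with $\zeta\sim\mathcal N(0,B\nu^2)$. The first coordinate is a Markov chain. Its direction is $D(a(x),b(x))$ with $\rho$ replaced by $\rho'=\rho+\bar\zeta^2$ and $\omega$ by $(\omega\rho+\bar\zeta^2)/\rho'\in[0,1]$. Here $\mathbb E\rho'=\theta$ and $\mathbb E[(\rho')^2]\le3\theta^2$.

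Along $\Gamma_1$, (8) and Jensen's inequality give $\bar d\ge\theta/(1+\theta)-\theta/4\ge\theta/2$. We still have $\bar d\le\theta$ on $I_1$. Since $|\hat d|\le1$, we also have $\hat d^2\le\hat d+2\hat d_-\le\hat d+\rho'/2$, which gives (4).

Along $\Gamma_2$, Cauchy–Schwarz gives
$$\mathbb E\phi_{\rho'}(b)\ge\mathbb E\frac{\rho'}{\rho'+\gamma^2}\ge\frac{\theta^2}{3\theta^2+\gamma^2\theta}\ge\frac\theta{4\gamma^2}.$$
Exactly as in Step 4, (9) now yields (4) and $\bar d\ge\theta/2$. On $I_2$, we have $\bar d=\alpha$.

Apply Lemma A.6 with $(I_2,I_2,1)$ and with $(I_1,I_1,\theta)$. Since $\kappa\ge1/2$, both bounds follow. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 3.3.** For sufficiency, the stated choices give $\beta\le1/3$, $\Lambda\ge4\beta$ and $\Lambda\beta=\kappa\varepsilon_f/\varepsilon_g$. Each of the four terms on the right side of Theorem 3.1 is at most $\kappa\varepsilon_f/4$. The hypothesis forces $\kappa>0$, and therefore
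$$\frac{\mathbb E[r(x_N)^2]}{\varepsilon_f}+\frac{\mathbb E\|\nabla g(x_N)\|^2}{\varepsilon_g}\le1.$$

For necessity, write $S=\rho+\nu_g^2$ and set
$$G_0=\min\{G_f,L_f/C,\Delta_f/C\},\qquad m_0=\min\{L_g,\Delta_g\}/C,\qquad G=\min\{G_0,\beta m_0^3/S\}.$$
Define $m$ and $\theta$ by (2), with $G$ in place of $G_f$. Then $m\le m_0$. Either $G=G_0$, in which case $\theta^3\le S/G_0^2$, or $m=m_0$, in which case $\theta=S/m_0^2$. In both cases $\theta\le2^{-11}$ if $c_1$ is small enough.

Since $C\eta G\le1$, Theorem 3.2 applies with $\ell=1$, and both of its problems belong to $\mathcal P_\delta$. Require also $c_1<c\min\{m_0^2,G_0^2\}$. The second problem gives $cm^2\le\varepsilon_g$, so $m<m_0$ and $G=G_0$. The first then gives $cG_0^2\theta\le\kappa\varepsilon_f$. Multiplying these inequalities and using $\theta m^2=S$ yields
$$c^2G_0^2\,S\le\kappa\,\varepsilon_f\varepsilon_g.\qquad∎$$

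**Proof of Corollary 3.4.** We have $\kappa\ge1/3$ in the first case and $\kappa=\delta$ in the second. Part 1 of Corollary 3.3 therefore applies with $B_f=\mathcal O(\varepsilon^{-1})$, $B_g=\mathcal O(\varepsilon^{-2})$ and $K=\mathcal O(\varepsilon^{-2})$. ∎

**Proof of Corollary 3.5.** The effective depth is at least $\kappa_0=1/(1+2\sigma_g)$ when $\rho_k=1/t$, and at least $\kappa_0=\delta$ when $\rho_k=0$. Lemma A.5 applies at iteration $k$ with $\Lambda=t^\mu$, and its last three terms are $\mathcal O(t^{2\mu-1})$.

Let $U_k=t^{-\mu}(f-\inf f)+g-\min g$, so that $0\le U_{k+1}\le U_k$. Multiplying Lemma A.5 by $t^{-2\mu}$ gives
$$\kappa_0t^{-2\mu}r(x_k)^2+\tfrac14t^{2\mu-1}\|\nabla g(x_k)\|^2\le4(L_f+L_g)\big(U_k(x_k)-\mathbb E_kU_{k+1}(x_{k+1})\big)+\mathcal O(1/t).$$
Both weights on the left decrease in $t$. Taking expectations and summing over $k<K$ therefore yields
$$\kappa_0K^{1-2\mu}\,\mathbb E[r(x_N)^2]+\tfrac14K^{2\mu}\,\mathbb E\|\nabla g(x_N)\|^2=\mathcal O(\log K).\qquad∎$$
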